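\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amssymb}
\newtheorem{prb}[thm]{Problem}
\newcommand{\He}{\mathbf{He}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for a Sampled-Data Observer under
Round-Robin Scheduling and Bounded Packet Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the observer that Tadenuma, Ogura and Sugimoto designed
for a linear time-invariant plant whose samplers take turns on a lossy
channel. Their theorem turns any solution of certain linear matrix
inequalities (LMIs) into gains that drive the continuous-time estimation
error to zero, provided that the number of successive dropouts is bounded
and that the sampling matrix inverted in the gain formula is nonsingular.
We prove the theorem under the same hypotheses from one
variation-of-constants formula and one telescoping sum. The argument also
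yields an exponential rate and covers samplers that transmit simultaneously.
An example shows that the nonsingularity does not follow from the LMIs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In a networked control system, sensors often share one communication
channel, so that an observer sees only part of the output at a time and
sometimes sees nothing \citep{Hespanha2007}. A common way to share the
channel is the round-robin protocol, which serves the sensors cyclically.
Stability under this protocol was analyzed, among others, by
\cite{Nesic2004} and \cite{Donkers2011}, and in combination with packet
dropouts by \cite{Xu2013}.

On the design side, \cite{Tadenuma2018} introduced a continuous-time
observer whose gain depends on the sampler last heard from and on the number
of packets lost since then. Their main theorem computes the gains from
linear matrix inequalities (LMIs). \cite{Sugimoto2021} later designed
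gain-switching estimators for a variance criterion, and \cite{Sakha2026}
studied observers under prescribed switching of the outputs. The only proof
of the theorem of \cite{Tadenuma2018} that we know of is the original one.
It builds a discrete-time error system from stacked gains, rewrites the LMIs
in terms of that system, factors them in order to apply Finsler's lemma,
compares the resulting Lyapunov function with the norm, and then returns to
continuous time. The last sampler of each round forms a separate case.

In this paper, we give a shorter proof. We number the receptions by a single
index, which removes the case distinction. One formula for the error then
does two jobs: it bounds the error between receptions, and it relates two
consecutive errors directly through the LMI variables. Evaluated at such a
pair of errors, each LMI is a term of a telescoping sum, and convergence
follows. The stacked system, the rewriting and factorization of the LMIs,
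Finsler's lemma, and the comparison of the Lyapunov function with the norm
all become unnecessary.

The contribution is this shorter route; its ingredients are known. The
Lyapunov function and the intersample transition matrix are those of
\cite{Tadenuma2018}, who follow \cite{Ding2009} in using a switched Lyapunov
function \citep[see also][]{Daafouz2002}. That multiplier terms vanish along
trajectories is the idea behind the LMIs of \cite{deOliveira2001}, and is
the elementary half of Finsler's lemma. Combining discrete-time stability
with an intersample bound is standard \citep{Nesic1999}.

Section~\ref{sec:problem} recalls the observation problem.
Section~\ref{sec:design} contains the theorem and its proof, and
Section~\ref{sec:examples} gives two examples that can be checked by hand.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces,
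$I$ for the identity matrix, and $\lfloor r\rfloor$ for the integer part
of~$r$. For a square matrix $M$, we put $\He(M)=M+M^\top$. The relations
$M\succ0$ and $M\prec0$ mean that $M$ is symmetric and is positive or
negative definite, respectively. A block marked~$*$ is determined by
symmetry.

\section{Problem Formulation}\label{sec:problem}

This section restates the setting of \cite{Tadenuma2018} with a single index
for the receptions. The plant is
\begin{equation}\label{eq:plant}
\frac{dx}{dt}=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$ and
$y(t)\in\mathbb{R}^p$. The $i$th sampler measures $y_i=c_ix$, where $c_i$ is
the $i$th row of~$C$. At each multiple of the period $T>0$, one sampler
transmits its current measurement. If the packet arrives, the turn passes to
the next sampler in cyclic order. Otherwise, the same sampler transmits
again one period later. Sampler indices are read cyclically, so that $p+1$
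means~$1$.

Let $0=t_0<t_1<\cdots$ be the times at which packets arrive. Let $i_k$ be
the sampler heard at $t_k$, with $i_0=1$, and let $d_k$ be the number of
packets lost between $t_k$ and $t_{k+1}$. Thus
\begin{equation*}
i_{k+1}=i_k+1,\qquad t_{k+1}-t_k=(1+d_k)T.
\end{equation*}
For $t_k\le t<t_{k+1}$, the number of packets lost since the last reception
is $\sigma(t)=\lfloor(t-t_k)/T\rfloor$, and the continuous estimate $\hat x$
obeys
\begin{equation}\label{eq:observer}
\frac{d\hat x}{dt}=A\hat x+Bu
+L_{i_k}^{\sigma(t)}\bigl(y_{i_k}(t_k)-c_{i_k}\hat x(t_k)\bigr)
\end{equation}
with gains $L_i^d\in\mathbb{R}^n$. The quantities $t_i^h$ and $d_i^h$ of
\cite{Tadenuma2018} are our $t_k$ and $d_k$ with $k=hp+i-1$.

\begin{prb}\label{prb:main}
Choose the gains in \eqref{eq:observer} so that the error
$\varepsilon=x-\hat x$ satisfies $\varepsilon(t)\to0$ as $t\to\infty$,
whatever the initial states and the admissible sequence $d_0,d_1,\dotsc$.
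\end{prb}

As in the original work, the admissible sequences are those that satisfy the
following bound.

\begin{assum}\label{asm:bound}
For a given integer $\bar d\ge0$, we have $d_k\le\bar d$ for every~$k$.
\end{assum}

\section{Observer Design}\label{sec:design}

We first state the design theorem, then prove it, and finally apply the
proof to samplers that transmit together.

\subsection{Main Result}

Put
\begin{equation*}
\mathcal{A}_d=e^{A(1+d)T},\qquad \Gamma=\int_0^Te^{A\tau}\,d\tau.
\end{equation*}
The following is Theorem~4 of \cite{Tadenuma2018}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:bound} hold, let $\Gamma$ be invertible, and let
$\lambda\neq0$ be real. Suppose that $n\times n$ matrices $P_i^d\succ0$
and~$X_i^d$ and vectors $G_i^d\in\mathbb{R}^n$ satisfy
\begin{equation}\label{eq:LMI}
M_i^{d,d'}=
\begin{pmatrix}
-P_i^d+\He(W_i^d) & *\\
-{X_i^d}^\top+\lambda W_i^d & \ P_{i+1}^{d'}-\lambda\He(X_i^d)
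\end{pmatrix}\prec0
\end{equation}
for $1\le i\le p$ and $0\le d,d'\le\bar d$, where
$W_i^d=X_i^d\mathcal{A}_d-G_i^dc_i$. Then Problem~\ref{prb:main} is solved
by the gains
\begin{equation}\label{eq:gain}
L_i^d=(X_i^d\Gamma)^{-1}G_i^d-\sum_{j=0}^{d-1}e^{A(d-j)T}L_i^j,
\end{equation}
the sum being empty for $d=0$.
\end{thm}

\begin{rem}
The gains are well defined: the lower-right block of \eqref{eq:LMI} gives
$\lambda\He(X_i^d)\succ0$, so $X_i^dw=0$ forces $w=0$. The original
statement assumes the invertibility of $\Gamma$ tacitly, by inverting
$X_i^d\Gamma$. Its separate LMI for $i=p$ is included in \eqref{eq:LMI},
with the misprint $\mathcal{A}_h$ read as $\mathcal{A}_d$.
\end{rem}

\subsection{Proof}

Write $\varepsilon_k=\varepsilon(t_k)$. The next lemma contains all that we
need from the differential equations.

\begin{lem}\label{lem:error}
For the gains \eqref{eq:gain}, there is a constant $\alpha$, independent of
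the initial states and the dropouts, such that for every $k$, with $i=i_k$
and $d=d_k$,
\begin{gather}
\|\varepsilon(t)\|\le\alpha\|\varepsilon_k\|
\quad(t_k\le t\le t_{k+1}),\label{eq:between}\\
X_i^d\varepsilon_{k+1}=W_i^d\varepsilon_k.\label{eq:step}
\end{gather}
\end{lem}

\begin{pf}
On $[t_k,t_{k+1})$, subtracting \eqref{eq:observer} from \eqref{eq:plant}
gives $\dot\varepsilon=A\varepsilon-L_i^{\sigma(t)}c_i\varepsilon_k$. Hence,
for $0\le s\le(1+d)T$,
\begin{equation}\label{eq:flow}
\varepsilon(t_k+s)=
\Bigl(e^{As}-\int_0^se^{A(s-r)}L_i^{\lfloor r/T\rfloor}dr\;c_i\Bigr)
\varepsilon_k.
\end{equation}
The matrix in parentheses depends only on $i$ and $s$, and is continuous in
$s\in[0,(1+\bar d)T]$. It is therefore bounded, which proves
\eqref{eq:between}. Now take $s=(1+d)T$ and substitute $\tau=(j+1)T-r$ on
each interval $jT\le r<(j+1)T$. This gives
\begin{equation}\label{eq:sum}
\varepsilon_{k+1}=
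\Bigl(\mathcal{A}_d-\Gamma\Bigl[\sum_{j=0}^{d}e^{A(d-j)T}L_i^j\Bigr]c_i
\Bigr)\varepsilon_k.
\end{equation}
By \eqref{eq:gain}, the sum in brackets is $(X_i^d\Gamma)^{-1}G_i^d$.
Multiplying by $X_i^d$ yields \eqref{eq:step}.
\end{pf}

It remains to evaluate the LMIs at consecutive errors and add the results.

\def\Elproofname{Proof of Theorem~\ref{thm:main}.}
\begin{pf}
There are finitely many LMIs \eqref{eq:LMI}, so one $\delta>0$ satisfies
$M_i^{d,d'}+\delta I\prec0$ for all of them. Put
$V_k=\varepsilon_k^\top P_{i_k}^{d_k}\varepsilon_k\ge0$. With
$(i,d,d')=(i_k,d_k,d_{k+1})$, expanding the quadratic form gives
\begin{multline*}
\begin{pmatrix}\varepsilon_k\\ \varepsilon_{k+1}\end{pmatrix}^{\!\top}
M_i^{d,d'}
\begin{pmatrix}\varepsilon_k\\ \varepsilon_{k+1}\end{pmatrix}
=V_{k+1}-V_k\\
+2(\varepsilon_k+\lambda\varepsilon_{k+1})^\top
(W_i^d\varepsilon_k-X_i^d\varepsilon_{k+1}).
\end{multline*}
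The last term is zero by \eqref{eq:step}, and so
\begin{equation}\label{eq:decrease}
\delta\bigl(\|\varepsilon_k\|^2+\|\varepsilon_{k+1}\|^2\bigr)
\le V_k-V_{k+1}.
\end{equation}
Summing over $k$ gives $\delta\sum_k\|\varepsilon_k\|^2\le V_0$. Thus
$\varepsilon_k\to0$, and $\varepsilon(t)\to0$ by \eqref{eq:between}.
\end{pf}

The theorem is now proved. Two further facts can be read off from the same
formulas.

\begin{rem}
The convergence is exponential, uniformly over the admissible dropouts. Let
$\beta=\max_{i,d}\|P_i^d\|$ and $q=1+\delta/\beta$. Inequality
\eqref{eq:decrease} gives both $qV_{k+1}\le V_k$ and
$\delta\|\varepsilon_k\|^2\le V_k$. Since $t_{k+1}\le(k+1)(1+\bar d)T$,
inequality \eqref{eq:between} yields
\begin{equation*}
\|\varepsilon(t)\|^2\le\frac{\alpha^2\beta}{\delta}\,
q^{\,1-t/((1+\bar d)T)}\,\|\varepsilon(0)\|^2\qquad(t\ge0).
\end{equation*}
\end{rem}

\begin{rem}
If $\Gamma$ is singular, then no gains solve Problem~\ref{prb:main}. Indeed,
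take $w\ne0$ with $w^\top\Gamma=0$. From $e^{AT}=I+\Gamma A$ we get
$w^\top\mathcal{A}_d=w^\top$. Equation \eqref{eq:sum} holds for arbitrary
gains, and shows that $w^\top\varepsilon_k$ does not depend on~$k$. The
error with $\varepsilon(0)=w$ therefore does not tend to zero.
\end{rem}

\subsection{Concentrated Samplers}

Suppose that the whole output travels in a single packet. For
$t_k\le t<t_{k+1}$, the observer is then
\begin{equation}\label{eq:observer2}
\frac{d\hat x}{dt}=A\hat x+Bu+L_{\sigma(t)}\bigl(y(t_k)-C\hat x(t_k)\bigr)
\end{equation}
with $L_d\in\mathbb{R}^{n\times p}$. We recover Corollary~8 of
\cite{Tadenuma2018}.

\begin{cor}
Let Assumption~\ref{asm:bound} hold, let $\Gamma$ be invertible, and let
$\lambda\ne0$ be real. Suppose that $n\times n$ matrices $P_d\succ0$
and~$X_d$ and matrices $G_d\in\mathbb{R}^{n\times p}$ satisfy
\begin{equation*}
\begin{pmatrix}
-P_d+\He(W_d) & *\\
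-X_d^\top+\lambda W_d & \ P_{d'}-\lambda\He(X_d)
\end{pmatrix}\prec0
\end{equation*}
for $0\le d,d'\le\bar d$, where $W_d=X_d\mathcal{A}_d-G_dC$. Then the error
of the observer \eqref{eq:observer2} with
\begin{equation*}
L_d=(X_d\Gamma)^{-1}G_d-\sum_{j=0}^{d-1}e^{A(d-j)T}L_j
\end{equation*}
tends to zero for all initial states and admissible dropouts.
\end{cor}

\def\Elproofname{Proof.}
\begin{pf}
The proofs of Lemma~\ref{lem:error} and Theorem~\ref{thm:main} never use
that $c_i$ has only one row. Apply them to a single sampler with $c_1=C$.
\end{pf}

\section{Numerical Examples}\label{sec:examples}

We illustrate the role of $\Gamma$ with two plants that share a solution of
the LMIs. Let $n=p=2$, $C=I$ and $T=1$, let $\bar d$ be arbitrary, and take
\begin{equation*}
A=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix},\qquad
\omega\in\{0,2\pi\}.
\end{equation*}
For both values of $\omega$, we have $\mathcal{A}_d=I$. Choose $\lambda=2$,
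$X_i^d=I$, $G_i^d=c_i^\top$, $P_1^d=\mathrm{diag}(2,3)$ and
$P_2^d=\mathrm{diag}(3,2)$. After a permutation of the coordinates, each
$M_i^{d,d'}$ is block diagonal with the blocks
\begin{equation*}
\begin{pmatrix}-2&-1\\-1&-1\end{pmatrix},\qquad
\begin{pmatrix}-1&1\\1&-2\end{pmatrix}.
\end{equation*}
Both have negative trace and determinant $1$, so \eqref{eq:LMI} holds.

If $\omega=0$, then $\Gamma=I$, and \eqref{eq:gain} gives $L_i^0=c_i^\top$
and $L_i^d=0$ for $d\ge1$. By \eqref{eq:step}, each step sets the measured
component of the error to zero and keeps the other. The error thus vanishes
from time $t_2$ on.

If $\omega=2\pi$, then $\Gamma=0$, and \eqref{eq:sum} gives
$\varepsilon_{k+1}=\varepsilon_k$ for every choice of gains. This is an
instance of pathological sampling \citep{Chen1995}. It shows that the
invertibility of $\Gamma$ has to be checked separately from the feasibility
of the LMIs.

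\section{Conclusion}

We have reproved the observer design theorem of \cite{Tadenuma2018} under
its original hypotheses, namely feasible LMIs, boundedly many successive
dropouts and, implicitly, an invertible $\Gamma$. The gain formula makes
consecutive errors satisfy \eqref{eq:step}, and on such pairs the LMIs
telescope. The same argument gives exponential convergence and the result
for concentrated samplers.

\end{document}
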